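# A rank criterion for exact penalization of nonconvex interval-valued objectives under linear multitime dynamics and convex pointwise constraints

Claude

*Autonomous unpublished manuscript*

Exactness of the minimax penalty function method for interval-valued multitime control problems is known under invexity hypotheses. In this paper, it is studied without them. The first-order PDE constraints are linear with constant coefficients, and the pointwise constraints are convex, bounded and satisfy the Slater condition. The objective integrand is only assumed to be continuous, and Lipschitz in the state and the control. It is proved that some function of the minimax penalty, tending to zero with it, is exact for all such objectives if and only if the PDE system satisfies an explicit rank condition. If the system also has a scaling symmetry, in particular if it has no drift, then the sum of the penalty and one of its roots is exact. With two or more times, the penalty itself can be exact for all these objectives only if the system consists of a freely actuated part and an uncontrolled part.

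**Key words:** interval-valued multitime control problem, minimax exact penalty function method, *LU*-optimal solution, error bound, constant rank condition

## 1. Introduction

When the cost of a process is known only between two bounds, it is natural to minimize an interval-valued functional (see Wu [21]). If the process depends on several evolution parameters, one obtains an interval-valued multitime control problem with first-order PDE constraints (see, for example, Treanţă [20]). Such PDE systems are usually overdetermined, so that most controls generate no state. Methods which remove the constraints are therefore attractive.

One of them is the minimax exact penalty function method of Bandler and Charalambous [4]. Antczak [2] applied it to interval-valued multitime control problems, after Jayswal and Preeti [15] had used the $l_1$ penalty for real-valued ones. These works start from Karush-Kuhn-Tucker multipliers and assume convexity or invexity. They leave open which multitime systems admit exact penalization when the objective has no such structure.

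For a single time, nonconvex objectives are handled by error bounds. The estimate of Filippov [8] controls the distance to the set of trajectories by the integral of the residual. The principle of Clarke [6], extended to vector objectives by Ye [22], turns such an estimate into exactness (see also Dolgopolik and Fominyh [7]).

For several times, the closest results come from the calculus of variations. On the torus or the whole space, the distance to the kernel of a homogeneous operator satisfies a linear $L^p$ estimate, $1<p<\infty$, under the constant rank condition (Fonseca and Müller [9]). Guerra and Raiţă [11] showed that this condition is necessary on the whole space. On domains, Arroyo-Rabasa [3] proved the estimate under a stronger maximal rank condition. These estimates do not preserve pointwise constraints, and in $L^1$ they meet the non-inequality of Ornstein [18]. On the other hand, the truncation theorems of Müller [17] and Gallenmüller [10] asymptotically restore convex pointwise constraints, but they start from exact solutions of the differential constraint. Campos Cordero, Kalayanamit and Kristensen [5] have shown that truncation can fail for quasiconvex sets.

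The aim of this paper is to settle the question for linear constant-coefficient dynamics, drift included, with bounded convex pointwise constraints satisfying the Slater condition. The objectives are continuous, and Lipschitz in the state and the control. Let $E$ be the integral minimax penalty, supplemented by terms for the corner conditions. We prove the following.

- A penalty $\psi(E)$ with $\psi(0+)=0$ which is exact for all these objectives exists if and only if the rank condition (R) below holds (Theorem 1).
- If (R) holds and the system has a scaling symmetry, one may take $\psi(E)=E+E^\gamma$ for some $\gamma>0$ (Theorem 2).
- For at least two times, $\psi(E)=E$ is possible only for systems made of a freely actuated part and an uncontrolled part (Theorem 3).

The main step is an error bound which restores the PDE, the pointwise constraints and the corner conditions simultaneously, up to the boundary. It uses no multipliers, and it gives one threshold for the whole set of $LU$-optimal solutions. The results are illustrated by examples.

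## 2. Preliminaries and the linear interval-valued multitime control problem

For compact intervals we write $[a^L,a^U]\preceq_{LU}[b^L,b^U]$ if $a^L\le b^L$ and $a^U\le b^U$. We write $\prec_{LU}$ if, moreover, the intervals differ. A number added to an interval is added to both endpoints.

Let $\Omega=(0,1)^q$, with opposite corners $t_0=(0,\dots,0)$ and $t_1=(1,\dots,1)$. Other boxes reduce to this one by rescaling. A *process* is an element $z=(x,u)$ of
$$\mathcal Z=W^{1,1}(\Omega;\mathbb R^n)\times L^1(\Omega;\mathbb R^s),\qquad \|z\|_{\mathcal Z}=\|z\|_1+\|\nabla x\|_1 .$$
Distances between processes refer to this norm.

Let $A_\beta\in\mathbb R^{n\times n}$ and $B_\beta\in\mathbb R^{n\times s}$, $\beta=1,\dots,q$. We denote by $Ax$ and $Bu$ the $n\times q$ matrices with columns $A_\beta x$ and $B_\beta u$, and we set
$$Hz=Ax+Bu,\qquad \mathcal Lz=\nabla x-Hz .$$
We consider the problem
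$$\begin{aligned}&\min\ F(z)=\Big[\int_\Omega f^L(t,z(t))\,dt,\ \int_\Omega f^U(t,z(t))\,dt\Big]\\ &\text{s.t. }\ \frac{\partial x}{\partial t^\beta}=A_\beta x+B_\beta u,\quad \beta=1,\dots,q,\\ &\qquad G_j(t,z(t))\le0,\quad j=1,\dots,m,\\ &\qquad x(t_i)=x_i,\quad i\in I,\end{aligned}\tag{P}$$
where $I\subset\{0,1\}$ may be empty. Its feasible set is $\Gamma$, and $G=\max_jG_j$. The following hypotheses are assumed throughout.

**(H1)** Each $G_j$ is locally Lipschitz on $\overline\Omega\times\mathbb R^{n+s}$ and convex in $z$. There is $R$ such that $G(t,z)\le0$ implies $|z|\le R$.

**(H2)** There are $\hat z\in\Gamma$ and $\sigma>0$ such that $G(t,\hat z(t))\le-\sigma$ a.e.

The first two constraints make $x$ Lipschitz with constant $K=\max_{|z|\le R}|Hz|$. Thus the corner conditions are meaningful.

**Definition 1.** An *objective* is a pair $f^L\le f^U$ of continuous functions on $\overline\Omega\times\mathbb R^{n+s}$ which are Lipschitz in $z$, uniformly in $t$. It is *linear* if $f^L=f^U=g(t)\cdot z$. A process $\bar z\in\Gamma$ is *$LU$-optimal* if no $z\in\Gamma$ satisfies $F(z)\prec_{LU}F(\bar z)$.

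Any $C^1$ integrands $f^L\le f^U$ become an objective after a modification for $|z|>R$, which does not affect (P).

Let $V\subset\mathbb R^{n\times q}$ be the range of $B$. Let $\Pi_V$ and $\Pi$ be the orthogonal projections onto $V$ and $V^\perp$ for the Frobenius product $X:Y$. For $\zeta\in\mathbb C^q$, define the linear maps
$$L(\zeta)(x,u)=x\otimes\zeta-Ax-Bu,\qquad L_0(\zeta)(x,u)=x\otimes\zeta-Bu,$$
and put $\nu=\max_\zeta\operatorname{rank}L(\zeta)$. Since $L(\lambda\zeta)(x/\lambda,u)\to L_0(\zeta)(x,u)$ as $\lambda\to\infty$, we always have $\operatorname{rank}L_0(\zeta)\le\nu$.

**Definition 2.** The system satisfies the *rank condition* if
$$\operatorname{rank}L_0(\xi)=\nu\quad\text{for every }\xi\in\mathbb R^q\setminus\{0\}.\tag{R}$$

This is a test of the type of Hautus [13], applied at real infinite frequencies. It always holds for $q=1$. For $A=0$, it is the constant rank condition: the dimension of $\{a:a\otimes\xi\in V\}$ does not depend on the real vector $\xi\ne0$.

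**Definition 3.** The system is *graded* if there are real square matrices $D,D'$ such that $DA_\beta-A_\beta D=A_\beta$ and $DB_\beta-B_\beta D'=B_\beta$ for all $\beta$.

Every system with $A=0$ is graded, with $D$ the identity and $D'=0$.

We shall use two known results. The first is a form of the Ehrenpreis-Malgrange-Palamodov theorem.

**Lemma 1.** *There are $N$ and $C$, depending only on $(A,B)$, such that for every $z\in C^\infty(\overline\Omega)$ some $w\in C^\infty(\overline\Omega)$ satisfies $\mathcal Lw=\mathcal Lz$ and $\|w\|_\infty\le C\|\mathcal Lz\|_{C^N(\overline\Omega)}$.*

Indeed, consider a distribution supported in the convex set $\overline\Omega$ which annihilates all smooth solutions of $\mathcal Lz=0$. It is the image under ${}^t\mathcal L$ of a distribution supported in $\overline\Omega$, by the Paley-Wiener-Schwartz theorem and division with bounds [14, Section 7.6, in particular Theorem 7.6.11]. Hence $\mathcal L$ has closed range on the Fréchet space $C^\infty(\overline\Omega)$, and the open mapping theorem applies.

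**Lemma 2** (Kirchheim and Kristensen [16, Theorem 1.1])**.** *Let $\mathcal D$ be a union of lines through the origin which spans a finite-dimensional space. A real-valued, positively 1-homogeneous function on this space which is convex along all lines with direction in $\mathcal D$ has a linear minorant.*

Below, $C$ denotes constants depending only on the data of the problem.

## 3. Minimax exact penalty function method and the rank condition

For a process $z$, define
$$p_z(t)=\max_{j,\alpha,\beta,\,i\in I}\Big\{G_j^+(t,z(t)),\ |(\mathcal Lz)^\alpha_\beta(t)|,\ \big(|x(t)-x_i|-K|t-t_i|\big)^+\Big\},\qquad E(z)=\int_\Omega p_z\,dt .$$
The first two groups of terms form the minimax penalty of [2]. The third group, absent if $I=\emptyset$, is included because an integral does not detect values at two points. Thus $E(z)=0$ if and only if $z\in\Gamma$.

**Definition 4.** A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with $\psi(0)=\psi(0+)=0$. It is *exact* for an objective if, for all sufficiently large constants $c$, the problem
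$$\min\ F(z)+c\,\psi(E(z)),\qquad z\in\mathcal Z,\ E(z)<\infty,\tag{P$_\psi(c)$}$$
has the same $LU$-optimal solutions as (P).

The method of [2], with a constant parameter, corresponds to $\psi(\varepsilon)=\varepsilon$. We first record the exact penalty principle [6, 22] in the form needed here.

**Lemma 3.** *Suppose that for each $z$ with $E(z)<\infty$ there is $z'\in\Gamma$ with $F(z')\preceq_{LU}F(z)+\bar c\,\psi(E(z))$. Then $\psi$ is exact, and every $c>\bar c$ is admissible.*

*Proof.* For $c>\bar c$, each infeasible $z$ is strictly dominated in (P$_\psi(c)$) by the feasible process $z'$. Hence $z$ is not optimal, and every process dominated by $z$ is also dominated by $z'$. On $\Gamma$ the two objectives coincide. ∎

By convexity, the point $(\sigma z+G^+\hat z(t))/(\sigma+G^+)$, where $G^+=G^+(t,z)$, satisfies $G\le0$. Therefore $|z|\le R+2RG^+(t,z)/\sigma$, and every process satisfies
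$$|z|+|\nabla x|\le C(1+p_z)\ \text{ a.e.},\qquad \|z-\hat z\|_{\mathcal Z}\le C(1+E(z)).\tag{1}$$
The next lemma is the Lipschitz truncation of Acerbi and Fusco [1].

**Lemma 4.** *There is $M\ge R+K$ such that, for each process $z$, some process $z^\circ$ satisfies*
$$|z^\circ|+|\nabla x^\circ|\le M\ \text{ a.e.},\qquad \|z-z^\circ\|_{\mathcal Z}+E(z^\circ)\le CE(z).$$

*Proof.* Let $\Sigma\subset\Omega$ be the set where the maximal function of $p_z1_\Omega$ is at most 1. Then $|\Omega\setminus\Sigma|\le CE(z)$. By (1), both $z$ and the maximal function of $|\nabla x|1_\Omega$ are bounded by $C$ a.e. on $\Sigma$. Hence $x$ is $C$-Lipschitz on $\Sigma$, up to a null set. Let $x^\circ$ be a bounded Lipschitz extension of this restriction, and let $u^\circ=u1_\Sigma$. On $\Sigma$ we have $z^\circ=z$ and $\nabla x^\circ=\nabla x$ a.e. Integrating (1) over $\Omega\setminus\Sigma$ gives the estimates. ∎

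We call a process *tame* if $|z|+|\nabla x|\le M$ a.e.

**Lemma 5.** *Let $\mathcal Lz=0$, $G(t,z(t))\le\kappa$ a.e. and $E(z)\le\kappa\le1$. Then some $z'\in\Gamma$ satisfies $\|z-z'\|_\infty+\|z-z'\|_{\mathcal Z}\le C\kappa^{1/(q+1)}$.*

*Proof.* The process $z$ is bounded and $x$ is $C$-Lipschitz. Put $d_i=|x(t_i)-x_i|\le C$. Then $p_z\ge d_i/2$ within distance $d_i/C$ of $t_i$, so $d_i^{q+1}\le C\kappa$.

Consider the linear map sending a bounded solution of the PDE to the values of its state at $t_i$, $i\in I$. Fix a linear right inverse on its finite-dimensional range. Applying it to the corner values of $z-\hat z$, we obtain a solution $k$ with $\|k\|_\infty\le C\kappa^{1/(q+1)}$ such that $z-k$ satisfies the corner conditions.

Now $G(t,z-k)\le\kappa':=C\kappa^{1/(q+1)}$. Hence $z'=(\sigma(z-k)+\kappa'\hat z)/(\sigma+\kappa')$ is feasible and satisfies the uniform estimate. The estimate for the gradients follows from $\nabla x=Hz$. ∎

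We next solve the periodic problem, identifying $\Omega$ with the torus $\mathbb R^q/\mathbb Z^q$. This adapts the projection of [9] to operators with drift.

**Lemma 6.** *Assume (R). There is a bounded linear operator $T:L^{2q}\to W^{1,2q}\times L^{2q}$ on periodic functions such that $\mathcal LT\mathcal Lk=\mathcal Lk$ for every periodic $k\in W^{1,2q}\times L^{2q}$. Moreover, with the distance of the torus,*
$$|Te(t)|\le C\operatorname{dist}(t,\operatorname{supp}e)^{-q}\,\|e\|_1 .\tag{2}$$

*Proof.* For a real unit vector $\theta$ and $\delta\in\mathbb R$, let
$$\tilde L(\theta,\delta)(x,u)=ix\otimes\theta-\delta Ax-Bu .$$
By rescaling $x$, its rank is at most $\nu$. By (R), the rank equals $\nu$ for $\delta=0$, and hence for all small $\delta$. Thus the Moore-Penrose inverse $\tilde L^\dagger$ is smooth for small $\delta$.

Let $J_\xi(x,u)=(|\xi|x,u)$, so that $L(i\xi)=\tilde L(\xi/|\xi|,1/|\xi|)J_\xi$. Put
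$$\mathsf m(\xi)=J_\xi^{-1}\tilde L(\xi/|\xi|,1/|\xi|)^\dagger\quad(\xi\neq0),\qquad \mathsf m(0)=L(0)^\dagger .$$
Then $L(i\xi)\mathsf m(\xi)L(i\xi)=L(i\xi)$ and $\mathsf m(-\xi)=\overline{\mathsf m(\xi)}$. Let $T$ be the corresponding Fourier multiplier on $2\pi\mathbb Z^q$.

Except at finitely many lattice points, $\mathsf m$ agrees with a smooth symbol whose state block has order $-1$ and whose control block has order $0$. The Mikhlin theorem and transference [12] give the boundedness of $T$. Away from the origin, the kernel of such a symbol is $O(|t|^{-q})$ and decreases rapidly at infinity [19, Chapter VI]. Periodizing it and adding a trigonometric polynomial gives (2). ∎

The following proposition is the main step. It shows that, under (R), closeness of the states can be improved to closeness of whole processes. We alternate the operator $T$ with an averaging over balls of variable radius, a device used for gradients in [17].

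**Proposition 1.** *Assume (R). Let $z$ be tame, let $z'\in\Gamma$, and suppose that*
$$\|x-x'\|_\infty\le\omega,\qquad E(z)\le\omega^{2q+1}.$$
*If $\omega>0$ is smaller than a constant depending only on the data, then*
$$\operatorname{dist}(z,\Gamma)\le C\omega^{1/(8q(q+1))}.$$

*Proof.* Put $\Omega_\ell=[\ell,1-\ell]^q$. We say that a process $y$ has *type* $(\mu,\ell,\varepsilon)$ if $y-z'$ is a periodic element of $W^{1,2q}\times L^{2q}$ and
$$G(t,y(t))\le\mu\ \text{ a.e.},\qquad \operatorname{supp}\mathcal Ly\subset\Omega_\ell,\qquad \|\mathcal Ly\|_{2q}\le\varepsilon .$$

*Step 1. One correction.* We claim that there is $C_1$ with the following property. If $y$ has type $(\mu,\ell,\varepsilon)$, where $\mu\le1$, $\varepsilon$ is small and $\ell>C_1\varepsilon^{1/(2q)}$, then there is $y^+$ of type
$$\big(\mu+C_1\varepsilon^{1/4},\ \ell-C_1\varepsilon^{1/(2q)},\ \varepsilon/2\big)\quad\text{with}\quad\|y^+-y\|_1\le C_1\varepsilon^{1/2}.\tag{3}$$

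Since $\mu\le 1$, we have $|y|\le C$. Set $w=T\mathcal L(y-z')$ and $\bar y=(\bar x,\bar u)=y-w$. Then $\mathcal L\bar y=0$ in $\Omega$ and $\|w\|_{2q}\le C\varepsilon$.

Put $\kappa=\varepsilon^{1/4}$. Call an open ball $Q=Q(a,\rho)\subset\mathbb R^q$, with centre $a$ and radius $\rho$, *bad* if $\int_{Q\cap\Omega}|w|>\kappa|Q|$. By Hölder's inequality, a bad ball satisfies
$$|Q|\le\kappa^{-2q}\int_{Q\cap\Omega}|w|^{2q}\le C\varepsilon^{3q/2},\tag{4}$$
so $\rho\le C\varepsilon^{3/2}$. Define
$$r(t)=2\sup\big\{(\rho-\varepsilon|t-a|)^+:\ Q(a,\rho)\text{ is bad}\big\},\qquad O=\{r>0\},$$
with $r=0$ if there is no bad ball. The function $r$ is $2\varepsilon$-Lipschitz, $r\le C\varepsilon^{3/2}$, and $O$ is the union of the enlarged balls $Q(a,\rho/\varepsilon)$.

By the Vitali lemma, there are disjoint bad balls $Q(a_j,\rho_j)$ such that every bad ball meets one of them having at least half its radius. The balls $Q(a_j,5\rho_j/\varepsilon)$ cover $O$. Summing the first inequality in (4), we get
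$$|O|\le C\varepsilon^{-q}\varepsilon^{3q/2}=C\varepsilon^{q/2}.\tag{5}$$

Let $d=\varepsilon^{1/(2q)}$. By (2), $|w|\le C\varepsilon^{1/2}\le\kappa$ on $\Omega\setminus\Omega_{\ell-d}$. Hence each bad ball meets $\Omega_{\ell-d}$. Since $\rho/\varepsilon\le Cd$, it follows that $\overline O\subset\Omega_{\ell-Cd}$. This is a compact subset of $\Omega$ if $C_1$ is large.

For $\tau$ in the unit ball $Q_1$, the map $t\mapsto t+r(t)\tau$ is a bi-Lipschitz bijection of $\mathbb R^q$, uniformly in $\tau$. It fixes the complement of $O$, and so it preserves $O$. Define
$$Sv(t)=\frac1{|Q_1|}\int_{Q_1}v(t+r(t)\tau)\,d\tau,\qquad y^+=S\bar y .$$
For $t\in O$, the ball $Q(t,r(t))$ is not bad, since otherwise $r(t)\ge2r(t)$. For $t\notin O$, no ball centred at $t$ is bad. By the Lebesgue differentiation theorem, these two facts give
$$S|w|\le\kappa\quad\text{a.e. in }\Omega.\tag{6}$$

Jensen's inequality and (H1) yield $G(t,Sy(t))\le\mu+Cr(t)$. With (6), this gives $G(t,y^+)\le\mu+C\kappa$. Moreover, $y^+$ is bounded and $y^+-y=-w$ outside $O$. Hence $\|y^+-y\|_1\le C\varepsilon+C|O|\le C\varepsilon^{1/2}$.

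By the chain rule, $S\bar x\in W^{1,2q}$. Since $\mathcal L\bar y=0$,
$$\mathcal Ly^+(t)=\Big(\frac1{|Q_1|}\int_{Q_1}\nabla\bar x(t+r(t)\tau)\,\tau\,d\tau\Big)\otimes\nabla r(t).$$
Now $|\nabla\bar x|\le C(1+|w|)$, and $\nabla r=0$ a.e. outside $O$. So (6) gives $|\mathcal Ly^+|\le C\varepsilon1_O$. By (5),
$$\|\mathcal Ly^+\|_{2q}\le C\varepsilon^{5/4}\le\varepsilon/2 .$$
Finally, $y^+-\bar y$ has compact support in $\Omega$, so $y^+-z'$ is periodic. This proves (3).

*Step 2. The initial process.* The set where $G(t,z(t))>\omega$ has measure at most $\omega^{2q}$. Replace $u$ by $u'$ on this set. The resulting process $z_*$ satisfies $G(t,z_*)\le C\omega$. Its residual is bounded and has $L^1$ norm at most $C\omega^{2q}$, so $\|\mathcal Lz_*\|_{2q}\le C\omega$.

Let $\ell=\omega^{1/(4q)}$. Choose a cutoff $0\le\chi\le1$ supported in $\Omega_\ell$, equal to 1 on $\Omega_{2\ell}$, with $|\nabla\chi|\le C/\ell$. The process $y_0=z'+\chi(z_*-z')$ satisfies
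$$\mathcal Ly_0=\chi\mathcal Lz_*+(x-x')\otimes\nabla\chi .$$
Hence it has type $(C\omega,\ell,\varepsilon_0)$ with $\varepsilon_0=C\omega^{3/4}$. Also $\|y_0-z\|_1\le C\ell$.

*Step 3. Iteration.* Apply Step 1 repeatedly, with $\varepsilon_j=2^{-j}\varepsilon_0$. The total increase of $\mu$ is at most $C\omega^{3/16}$. The total decrease of $\ell$ is at most $C\omega^{3/(8q)}<\ell/2$. Hence the iteration can be continued indefinitely for small $\omega$.

The iterates converge in $L^1$. They also converge in $\mathcal Z$, because $\nabla x=Hz+\mathcal Lz$ for every process. Their limit $y$ satisfies
$$\mathcal Ly=0,\qquad G(t,y)\le C\omega^{3/16},\qquad\|y-z\|_{\mathcal Z}\le C\ell .$$
The corner terms of the penalty are 1-Lipschitz in $x$, so $E(y)\le C\omega^{3/16}+E(z)+C\ell$. Lemma 5 with $\kappa=C\omega^{1/(8q)}$ completes the proof. ∎

Now we prove the main result.

**Theorem 1.** *Assume (H1) and (H2). The following statements are equivalent.*

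*a) The rank condition (R) holds.*

*b) There is a gauge $\psi$ such that $\operatorname{dist}(z,\Gamma)\le\psi(E(z))$ whenever $E(z)<\infty$.*

*c) There is a gauge which is exact for every objective.*

*d) There is a gauge which is exact for every linear objective.*

*Proof.* a) ⇒ b). Put
$$\Theta(\varepsilon)=\sup\Big\{\inf_{z'\in\Gamma}\|x-x'\|_\infty:\ z\text{ tame},\ E(z)\le\varepsilon\Big\}.$$
Every sequence of tame processes with $E\to0$ has a subsequence converging weakly in $\mathcal Z$, with uniform convergence of the states. Its limit is feasible, since $E$ is convex and lower semicontinuous. Hence $\Theta(0+)=0$.

Let $E(z)\le\varepsilon$, with $\varepsilon$ small. Lemma 4 and Proposition 1, applied to $z^\circ$, give
$$\operatorname{dist}(z,\Gamma)\le C\varepsilon+C\big(\Theta(C\varepsilon)+\varepsilon^{1/(2q+1)}\big)^{1/(8q(q+1))}.\tag{7}$$
By (1) and (7), $\psi(\varepsilon)=\varepsilon+\sup\{\operatorname{dist}(z,\Gamma):E(z)\le\varepsilon\}$ is a gauge.

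b) ⇒ c). Both endpoints of $F$ are Lipschitz on $\mathcal Z$, so Lemma 3 applies.

c) ⇒ d) is obvious.

d) ⇒ a). Write $\langle g,z\rangle=\int_\Omega g\cdot z\,dt$. Let $\mathcal N$ be the closed subspace of those $g\in C(\overline\Omega;\mathbb R^{n+s})$ which annihilate all processes with $\mathcal Lz=0$. For $g\in\mathcal N$, the process $\hat z$ is optimal for the objective $g\cdot z$. Hence it is optimal in the penalized problem for some $c=c(g)$.

By (H1) and (H2), there is $\delta_0>0$ such that $\|z\|_\infty\le\delta_0$ implies $E(\hat z\pm z)\le\|\mathcal Lz\|_1+\|x\|_1$. For such $z$ we get $|\langle g,z\rangle|\le c(g)\psi(\|\mathcal Lz\|_1+\|x\|_1)$. By the Banach-Steinhaus theorem,
$$|\langle g,z\rangle|\le C\|g\|_\infty\,\psi\big(\|\mathcal Lz\|_1+\|x\|_1\big),\qquad g\in\mathcal N,\ \|z\|_\infty\le\delta_0 .\tag{8}$$

Suppose that (R) fails at a unit vector $\xi$. Put
$$P(\zeta)x=\Pi(x\otimes\zeta-Ax),\qquad N_\xi=\{a\in\mathbb R^n:a\otimes\xi\in V\}.$$
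The generic rank of $P$ is $\nu'=\nu-\dim V$, and the failure of (R) means that $n-\dim N_\xi<\nu'$.

Regard $P(\lambda\xi+\zeta)$ as a matrix over $\mathbb K[\lambda]$, where $\mathbb K$ is the field of real rational functions of $\zeta$. Choose $\nu'$ independent elements of its row module with the least sum of degrees in $\lambda$. Their leading coefficient rows are independent over $\mathbb K$, because a linear relation would allow one degree to be lowered. Hence these leading rows do not all annihilate $N_\xi$. After clearing denominators, we obtain a real polynomial row $b$ and a vector $a\in N_\xi$ such that
$$b(\lambda,\zeta)P(\lambda\xi+\zeta)=\sum_{j=0}^k\lambda^jl_j(\zeta),\qquad l_k(\zeta)a\not\equiv0 .\tag{9}$$

Choose a real $\phi\in C_c^\infty(\Omega)$ such that $\varphi=l_k(-\partial)\phi$ satisfies $\varphi\cdot a\not\equiv0$. For $\lambda\ge1$, set
$$\varphi_\lambda=\sum_{j=0}^k(i\lambda)^{j-k}l_j(-\partial)\phi .$$
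Then $\varphi_\lambda\to\varphi$ in $C^1$ as $\lambda\to\infty$.

If $\mathcal Lz=0$, then $P(i\lambda\xi+\partial)(e^{-i\lambda\xi\cdot t}x)=0$. By (9), $\int e^{-i\lambda\xi\cdot t}\varphi_\lambda\cdot x\,dt=0$. Integration by parts in the direction $\xi$ then gives $\int e^{-i\lambda\xi\cdot t}\partial_\xi(\varphi_\lambda\cdot x)\,dt=0$. Since $\partial_\xi x=(Hz)\xi$, the formula
$$g_\lambda(t)\cdot z=\operatorname{Re}\Big[e^{-i\lambda\xi\cdot t}\big(\partial_\xi\varphi_\lambda\cdot x+\varphi_\lambda\cdot(Hz)\xi\big)\Big]$$
defines a bounded family in $\mathcal N$.

Take $v$ with $Bv=a\otimes\xi$, and let $\eta$ be a small positive multiple of $\varphi\cdot a$. The processes
$$z_\lambda=(x_\lambda,u_\lambda)=\eta(t)\big(\lambda^{-1}\sin(\lambda\xi\cdot t)\,a,\ \cos(\lambda\xi\cdot t)\,v\big)$$
satisfy $\|z_\lambda\|_\infty\le\delta_0$ and $\|\mathcal Lz_\lambda\|_1+\|x_\lambda\|_1\to0$. However,
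$$\langle g_\lambda,z_\lambda\rangle\to\tfrac12\int_\Omega\eta\,\varphi\cdot a\,dt>0 .$$
This contradicts (8). ∎

The gauge in Theorem 1 was obtained by compactness. For graded systems it can be replaced by a power.

**Theorem 2.** *Assume (H1) and (H2), and let the system be graded. There is $\gamma\in(0,1)$, depending only on $(A,B)$, such that $\psi_\gamma(\varepsilon)=\varepsilon+\varepsilon^\gamma$ has the following properties.*

*i) If (R) holds, then $\operatorname{dist}(z,\Gamma)\le C\psi_\gamma(E(z))$ for all processes, and $\psi_\gamma$ is exact for every objective.*

*ii) Whether or not (R) holds, $\psi_\gamma$ is exact for every objective whose integrands are convex in $u$ and locally Lipschitz in $(t,z)$ on $\overline\Omega\times\mathbb R^{n+s}$.*

*Proof.* Let $z$ be tame with $E(z)\le\varepsilon$, where $\varepsilon$ is small. With $N$ from Lemma 1, put $h=\varepsilon^{1/(q+N+1)}$ and $\theta=1-h$. Fix a probability density $\vartheta\in C_c^\infty(\Omega)$, and define
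$$v_h(t)=\int_\Omega v(\theta t+h\tau)\vartheta(\tau)\,d\tau .$$
Then $\|v_h\|_{C^N(\overline\Omega)}\le Ch^{-q-N}\|v\|_1$. Moreover, $\|x_h-x\|_\infty\le Ch$. Jensen's inequality gives $G(t,z_h)\le(p_z)_h+Ch\le Ch$.

Definition 3 implies $A_\beta\theta^{-D}=\theta\,\theta^{-D}A_\beta$ and $B_\beta\theta^{-D'}=\theta\,\theta^{-D}B_\beta$. Therefore $\tilde z=(\theta^{-D}x_h,\theta^{-D'}u_h)$ satisfies
$$\mathcal L\tilde z=\theta\,\theta^{-D}(\mathcal Lz)_h,\qquad\|\mathcal L\tilde z\|_{C^N}\le Ch,\qquad\|\tilde z-z_h\|_\infty\le Ch .$$
By Lemma 1, there is $y$ with $\mathcal Ly=0$ and $\|y-z_h\|_\infty\le Ch$. It satisfies $G(t,y)\le Ch$ and $E(y)\le Ch$. Lemma 5 now gives $z'\in\Gamma$ with
$$\|z'-z_h\|_\infty\le C\varepsilon^{\gamma_1},\qquad\gamma_1=\frac1{(q+1)(q+N+1)} .\tag{10}$$
In particular, $\Theta(\varepsilon)\le C\varepsilon^{\gamma_1}$. Assertion i) follows from (7), (1) and Lemma 3, with
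$$\gamma=\frac{\min\{\gamma_1,\,1/(2q+1)\}}{8q(q+1)} .$$

For ii), let $f$ be either integrand. Since $z$ is tame, Jensen's inequality in $u$ gives
$$\int_\Omega f(t,z_h)\,dt\le\int_\Omega\big(f(\cdot,z(\cdot))\big)_h\,dt+Ch\le\int_\Omega f(t,z)\,dt+Ch .$$
By (10), $F(z')\preceq_{LU}F(z)+C\varepsilon^{\gamma_1}$. Lemma 4 removes the assumption that $z$ is tame. If $E(z)$ is not small, we take $z'=\hat z$ and use (1). Lemma 3 completes the proof. ∎

We now show that the gauge cannot, in general, be omitted. The argument is a version of Ornstein's non-inequality which allows for the whole kernel of the operator. The use of Lemma 2 follows [16].

**Theorem 3.** *Assume (H1), (H2) and $q\ge2$. Suppose that $\psi(\varepsilon)=\varepsilon$ is exact for every linear objective. Then there is a subspace $W\subset\mathbb R^n$ such that*
$$V=W\otimes\mathbb R^q,\qquad A_\beta W\subset W\quad(\beta=1,\dots,q).\tag{11}$$

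Under (11), the PDE places no restriction on the gradient of the $W$-component of the state. The state modulo $W$ solves a closed system without controls.

*Proof.* By homogeneity, (8) now holds for all $z\in C_c^\infty(\Omega)$.

*Step 1. Removing the drift.* Let $\phi\in C_c^\infty(Q_1;\mathbb R^n)$, and let $Y\in C_c^\infty(Q_1;\mathbb R^{n\times q})$ have divergence-free rows. We claim that
$$\Big|\int\Pi_VY:\nabla\phi\Big|\le C_2\,\|\Pi_VY\|_\infty\int|\Pi\nabla\phi|,\tag{12}$$
with $C_2$ independent of $\phi$ and $Y$.

Fix $t_*\in\Omega$. For small $\rho$, put $Y_\rho(t)=Y((t-t_*)/\rho)$ and $\hat A(t)=\sum_\beta(t^\beta-t_*^\beta)A_\beta$. If $\mathcal Lz=0$, then $\nabla(x-\hat Ax)=Bu-\hat AHz$. Hence
$$g(t)\cdot z=Y_\rho:(Bu-\hat AHz)$$
defines $g\in\mathcal N$, and $\|g\|_\infty\le C\|\Pi_VY\|_\infty+O(\rho)$. Insert $x=\rho\phi((t-t_*)/\rho)$ and $u=B^\dagger\nabla x$ in (8). Dividing by $\rho^q$ and letting $\rho\to0$ gives (12).

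*Step 2. Testing with laminates.* Let $\xi_1,\dots,\xi_q$ be an orthonormal basis of $\mathbb R^q$, and let $V_j=V\cap(\mathbb R^n\otimes\xi_j)$. Suppose that a unit matrix $X_0\in V$ is orthogonal to every $V_j$. The orthogonal complement in $V$ of $\Pi_V\{Y:Y\xi_j=0\}$ is $V_j$. Hence there are matrices $Y_j$ with $Y_j\xi_j=0$ and $\Pi_VY_j=X_0$.

Let $\mathcal D=\bigcup_j\mathbb R^n\otimes\xi_j$. By a *tree* we mean a finite binary tree with a matrix $X$ at each node, such that each inner node is a specified proper convex combination of its two children, and their difference lies in $\mathcal D$. Let $\mathbb E$ denote the resulting mean over the leaves. We claim that every tree with root $0$ satisfies
$$\mathbb E|X_0:X|\le3C_2\,\mathbb E|\Pi X| .\tag{13}$$

Label the leaves by $\varsigma=\operatorname{sgn}(X_0:X)-\mathbb E\operatorname{sgn}(X_0:X)$, and label the inner nodes by the corresponding convex combinations. Then $|\varsigma|\le2$ and the root has label $0$. Since $\mathbb EX=0$, we have $\mathbb E(\varsigma\,X_0:X)=\mathbb E|X_0:X|$.

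We construct $(\phi,Y)$ recursively, starting from zero on $Q_1$. Suppose that $(\nabla\phi,\Pi_VY)$ equals the value $(X,\varsigma X_0)$ of an inner node on an open set. Let its children have weights $\theta$ and $1-\theta$, and let the difference of their pairs $(X,\varsigma)$ be $(a\otimes\xi_j,d)$.

Choose a smooth periodic function $\eta$ with $-\theta\le\eta'\le1-\theta$. We require $\eta'=1-\theta$ and $\eta'=-\theta$ on intervals filling almost the fractions $\theta$ and $1-\theta$ of a period. Choose a cutoff $0\le\chi\le1$, supported in the open set and equal to 1 on most of it. Put $v=\lambda^{-1}\chi\,\eta(\lambda\xi_j\cdot t)$. Add $va$ to $\phi$, and add to $Y$ the divergence-free field
$$d\big[(\xi_j\cdot\nabla v)Y_j-(Y_j\nabla v)\otimes\xi_j\big].$$
The increment of $(\nabla\phi,\Pi_VY)$ is $\chi\eta'(\lambda\xi_j\cdot t)(a\otimes\xi_j,\,dX_0)+O(1/\lambda)$, with no error where $\chi=1$. Thus the values of the children are taken on open sets of almost the prescribed measures. All other new values lie close to the segment joining them.

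After finitely many steps, $\|\Pi_VY\|_\infty\le3$. The two integrals in (12) are arbitrarily close to $|Q_1|\,\mathbb E|X_0:X|$ and $|Q_1|\,\mathbb E|\Pi X|$. This proves (13).

Let $\Phi(X)=3C_2|\Pi X|-|X_0:X|$, and let $\Phi^*(X)$ be the infimum of $\mathbb E\Phi$ over all trees with root $X$. By (13), $\Phi^*(0)=0$. Since $\Phi$ is Lipschitz, $\Phi^*$ is finite. It is positively 1-homogeneous, and joining two trees shows that it is convex along $\mathcal D$. By Lemma 2, $\Phi\ge\Phi^*$ has a linear minorant. This is impossible, because $\Phi(X_0)=\Phi(-X_0)=-1$.

*Step 3. Conclusion.* We have shown that $V=\bigoplus_jV_j$ for every orthonormal basis. Thus $X\in V$ implies $(X\xi)\otimes\xi\in V$ for every unit vector $\xi$. Applying this twice gives $(X\xi)\otimes\xi'\in V$ whenever $\xi\cdot\xi'\ne0$, and hence for all $\xi'$. Therefore $V=W\otimes\mathbb R^q$, where $W$ is spanned by the vectors $X\xi$.

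Let $\pi$ be the orthogonal projection onto $W^\perp$. By Theorem 1, (R) holds, so $\dim\ker P(\zeta)\ge\dim W$ for all $\zeta$. Let all $\zeta_\beta$ be real and large. If $a+a'\in\ker P(\zeta)$, with $a\in W$ and $a'\in W^\perp$, then
$$a'=(\zeta_\beta-\pi A_\beta|_{W^\perp})^{-1}\pi A_\beta a\quad\text{for every }\beta .$$
Hence the kernel projects injectively into $W$, and by dimension it projects onto $W$. For every $a\in W$, the right-hand sides above are therefore equal. Fixing $\zeta_\beta$ and letting another coordinate tend to infinity gives $\pi A_\beta a=0$. ∎

## 4. Illustrative examples

**Example 1.** Let $n=1$. Then (R) holds if and only if $V=\{0\}$ or $V=\mathbb R^q$. Up to a change of the control variable, both examples of [2] have the dynamics
$$\frac{\partial x}{\partial t^1}=\frac{\partial x}{\partial t^2}=u,$$
which violates (R). For this system a single objective defeats all gauges. Impose $x^2\le9$, $u^2\le1$ and $x(t_0)=x(t_1)=0$, and take
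$$f^L=\big(t^1-t^2+\tfrac14\big)\min\{u^2,1\},\qquad f^U=f^L+1 .$$
Feasible controls depend only on $t^1+t^2$. By symmetry, the lower endpoint of $F$ equals $\frac14\int_\Omega u^2\,dt$ on $\Gamma$. So $z=0$ is the unique $LU$-optimal solution, and it is a Karush-Kuhn-Tucker point with zero constraint multipliers.

Choose a nonzero $\eta\in C_c^\infty(\Omega)$ with $|\eta|\le1$, supported where $t^2-t^1>\frac14$. Put
$$z_\lambda=\eta\,\big(\lambda^{-1}\sin\lambda(t^1+t^2),\ \cos\lambda(t^1+t^2)\big).$$
Then $E(z_\lambda)\to0$, while the lower endpoint of $F(z_\lambda)$ tends to
$$\tfrac12\int_\Omega\big(t^1-t^2+\tfrac14\big)\eta^2\,dt<0 .$$
Hence $0$ is not optimal in any penalized problem. The penalized infima do not even converge to the optimal value as $c\to\infty$. Unlike in Example 2 of [2], the objective here is bounded.

**Example 2.** Let $A=0$ and $n=q\ge2$. Let $V$ consist of the trace-free, the symmetric or the skew-symmetric matrices. Then $\dim N_\xi$ equals $n-1$, $1$ or $0$, respectively, for every real $\xi\ne0$. Thus (R) holds, but (11) does not. Under (H1) and (H2), $E+E^\gamma$ is exact for all objectives, whereas $E$ fails for some linear objective.

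**Example 3.** Let $q=2$ and $x=(x^0,x^1,x^2)$. Consider the double integrator
$$\frac{\partial x^0}{\partial t^\beta}=x^\beta,\qquad\frac{\partial x^\alpha}{\partial t^\beta}=u^\alpha_\beta,\qquad\alpha,\beta=1,2 .$$
With four independent controls, $\operatorname{rank}L_0(\xi)=5$ for all real $\xi\ne0$, but $\nu=6$. So constancy of the rank of $L_0$ alone is not sufficient.

Every solution satisfies the compatibility condition $u^1_2=u^2_1$. If we identify these two controls, the solutions are unchanged, but now $\operatorname{rank}L_0(\xi)=\nu=5$. The system is graded, with $D=\operatorname{diag}(2,1,1)$ and $D'=0$. Under (H1) and (H2), the first formulation admits no gauge which is exact for all objectives, while the second admits $\psi_\gamma$.

## 5. The procedure for choosing the penalty

The results give the following test, which requires neither a candidate solution nor its multipliers.

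**Input:** a problem (P) satisfying (H1) and (H2).

1. Compute the generic rank $\nu$ of $L(\zeta)$. Check whether the minors of order $\nu$ of $L_0(\xi)$ have a common zero on the real unit sphere.
2. If they have none, the gauge of Theorem 1 is exact for every objective. If the system is graded, use $E+E^\gamma$. A threshold for $c$ is the constant of the error bound multiplied by a common Lipschitz constant of $f^L$ and $f^U$.
3. If they have one, no gauge is exact for all objectives. One may then look for a reformulation as in Example 3, or check the hypotheses of Theorem 2 ii).

## 6. Conclusions

For linear constant-coefficient multitime systems satisfying (H1) and (H2), the existence of a gauge of the minimax penalty which is exact for all objectives of Definition 1 has been characterized by the rank condition (R). The answer depends only on the PDE, and not on the pointwise or corner constraints. For graded systems satisfying (R), a power gauge suffices. With at least two times, the gauge can be omitted only if (11) holds.

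Several questions remain open. The exponent in Theorem 2 is not claimed to be optimal, and we have not proved that a power suffices for systems which are not graded. The general necessity results use objectives which are merely continuous in $t$, so the criterion for smoother objectives may be weaker than (R). Nonlinear dynamics are not covered.
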